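# The Minimax Cost of a Contaminated Past in Least Absolute Relative Error Prediction of Functional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

When a time series is cut into curves of $b$ observations, a proportion $\varepsilon\ge 1/b$ of outliers can reach every curve. We determine how well the least absolute relative error (LARE) regression at a horizon $H\le b$ can still be recovered from the last $n\ge b$ recorded observations. The observations lie in a totally bounded semi-metric space, and the regression operator is bounded and Hölder continuous for the maximum distance. The response satisfies an identification condition and has a bounded conditional second inverse moment. For stationary data, a known operator and $1/b\le\varepsilon\le1/2$, and under mild conditions on the size of the model, the worst-case mean squared error has exact order

$$\min\Big\{1,\ \inf_{\rho>0}\Big[\rho^2+\frac{Hn}{n-b+H}\,\varepsilon\log\frac{N(\rho)}{\varepsilon}\Big]\Big\},$$

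where $N(\rho)$ is a packing number of the state space. Thus predictors that use only the current curve fail in the worst case, whereas two consecutive curves give an error bound that does not depend on $b$. The same bound is attained for an unknown operator as $n\to\infty$. The upper bound needs no mixing condition and allows the outliers to depend on the whole trajectory. The lower bound holds already for strongly mixing series with independent outliers. The estimator uses $\varepsilon$ and the model constants, and its computing cost is exponential in $b$.

**Keywords:** functional time series; relative error; propagation of outliers; Kolmogorov entropy; minimax rate; robust prediction

**MSC:** 62G08; 62G35; 62M20; 62R20

## 1. Introduction

A standard way to predict a time series is to treat its recent trajectory as a functional covariate and to regress a future value on it. The nonparametric theory of this approach is developed in [1,2]. Relative error criteria [3] were brought to functional covariates in [4], and kernel LARE regression was studied for independent curves in [5]. Almulhim, Alamari and Laksaci [6] treat strongly mixing curves, with the stated aim of forecasting reliably from data that are both dependent and contaminated.

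The theory in [6] concerns clean data, and its stress test alters only the responses. In a series that is cut into curves, however, an outlying response soon becomes part of the covariate. The real-data example of [6] shows the size of the problem. Daily curves are formed from five-minute returns, and 11.71% of the returns are classified as outliers, which is about 34 per curve. A robust loss function gives no protection when the curve at which the regression is evaluated is itself wrong.

This effect is known as the propagation of outliers [7]. In an autoregression of order $b$, it limits the breakdown value of affine equivariant regression methods to $1/(2b+2)$; see [8], Section 2.7. Remedies exist for linear models, including bounded innovation propagation [9] and cellwise robust estimation [8]. Ref. [10] estimates a Gaussian autoregression consistently and in nearly linear time when $\varepsilon$ is at most of order $1/(b\log n)$. Ref. [11] filters a known linear Gaussian system when a constant fraction of randomly placed measurements is corrupted.

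In the nonparametric setting, refs. [12,13] give minimax bounds when a fraction of the covariate–response pairs is replaced, and ref. [14] allows corrupted blocks in a strongly mixing sample. When applied to lagged trajectories, these results need most of the curves to be clean.

The present paper treats the regime $b\varepsilon\ge1$, in which no curve need be clean. Under the assumptions of Section 3, we find the worst-case cost of contamination, up to constants, for every totally bounded state space with at least 32 distinguishable points. The answer has three features.

- **Outliers need not propagate.** For a bounded scalar series and a Hölder operator, the one-step mean squared error can be kept at order $\varepsilon\log(1/\varepsilon)$, whatever the memory $b$. For series of curves, the cost is determined by the Kolmogorov entropy of a single observation.
- **The predictor must look beyond the memory of the model.** Clean observations older than $b$ steps are irrelevant. With outliers, every function of the current curve has worst-case error of order one. If the operator is known, one additional curve is as useful, up to a constant, as the entire past.
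- **The horizon is the real limit.** Predicting $H$ steps ahead multiplies the contamination term by $H$, and no method avoids this in the worst case.

The explanation is that a wrong past value matters only if it changes the forecasts, and later responses then expose it. Describing the position and the true value of an outlier takes about $\log(N(\rho)/\varepsilon)$ nats. Each poor forecast recovers part of this information $H$ steps later.

Several ingredients are borrowed. For finite alphabets, logarithmic loss and $H=1$, a bound free of the memory is implicit in the continuity of entropy for Ornstein's distance [15]. Weighting all possible patterns of errors is a device from online learning [16]. Our update combines a second-order product rule [17] with defensive forecasting [18]. We handle the horizon by subsampling, as in [19], and average over window lengths in the spirit of [20]. The lower bound uses the collision calculation behind the leftover hash lemma [21]. To our knowledge, the entropy formula, its dependence on $n$ and $H$, and the matching lower bound are new.

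Section 2 describes the data and the estimator. Section 3 gives the assumptions and the main results, and Section 4 applies them in continuous time. Sections 5 and 6 discuss computation and open questions. The proofs are in the appendices.

## 2. Functional Time Series with a Contaminated Past

### 2.1. Data

Let $(\mathfrak S,D)$ be a totally bounded semi-metric space whose Borel sets are measurable. The function $D$ is symmetric and satisfies the triangle inequality, but may vanish at distinct points.

The clean data are pairs $(\mathcal X_t,\mathcal R_t)\in\mathfrak S\times(\mathbb R\setminus\{0\})$, $t\in\mathbb Z$. They are adapted to a filtration $(\mathcal A_t)$, which is the one they generate unless otherwise stated. We fix integers $1\le H\le b\le n$. At time $t$, the response to be predicted is $\mathcal R_{t+H}$, and the functional covariate is

$$\mathcal F_t=(\mathcal X_{t-b+1},\dots,\mathcal X_t)\in\mathfrak S^b .$$

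If $\mathfrak S$ is an interval and $\mathcal R_t=\mathcal X_t$, then $\mathcal F_t$ is a sampled curve, as in [6]. If $\mathfrak S$ is a set of functions, then $\mathcal F_t$ consists of the last $b$ terms of a functional time series.

We use the general replacement model of [22].

**Definition 1.** *A recording of the data is a sequence $(\tilde{\mathcal X}_t,\tilde{\mathcal R}_t)\in\mathfrak S\times\mathbb R$, together with unobserved flags $O_t\in\{0,1\}$, such that $(\tilde{\mathcal X}_t,\tilde{\mathcal R}_t)=(\mathcal X_t,\mathcal R_t)$ whenever $O_t=0$.*

The flags and the outlying values may depend on the entire clean trajectory, including its future. A recorded value outside $\mathfrak S$ can first be replaced by any point of $\mathfrak S$. A *predictor* is a measurable function of the records at times $1,\dots,n$. We write $K_n=O_1+\dots+O_n$ for the number of outliers among them.

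### 2.2. Nonparametric Model and Estimator

The target is the LARE regression given the clean past,

$$RE_t=\arg\min_r\ \mathbb E\Big[\Big|\frac{\mathcal R_{t+H}-r}{\mathcal R_{t+H}}\Big|\ \Big|\ \mathcal A_t\Big].$$

Its score function and conditional mean score are

$$\psi(y,r)=\frac{\operatorname{sgn}(r-y)}{|y|},\qquad \Psi_t(r)=\mathbb E[\psi(\mathcal R_{t+H},r)\mid\mathcal A_t].$$

We set $\psi(0,r)=0$ and compute $\Psi_t$ from a regular conditional distribution.

The estimator uses constants $L>0$, $0<\beta\le1$, $0<\kappa\le\sigma$ and $0<\varepsilon\le1/2$, whose roles are given in Section 3. Let $N(\rho)$ be the largest number of points of $\mathfrak S$ whose pairwise distances satisfy $LD^\beta>\rho$.

Fix a resolution $\rho\ge\varepsilon$, put $N=N(\rho)$, and take such points $x_i$, indexed by the cyclic group $\mathbb Z_N$. By maximality, each $x\in\mathfrak S$ satisfies $LD(x,x_i)^\beta\le\rho$ for some $i$. The first such $i$ is the *label* $q(x)$.

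We also need $\eta=\kappa/(24\sigma^2)$, the functions

$$\chi(x)=\operatorname{sgn}(x)(|x|-3\rho)_+,\qquad \operatorname{cl}(x)=\max\{-\tfrac12,\min\{x,\tfrac12\}\},$$

and the finite grid

$$\mathbb G=\big\{i\kappa\rho/2:\ i\in\mathbb Z,\ |i|\le\lceil4\sigma^2/(\kappa\rho)^2\rceil\big\}.$$

Let $Q(x)$ be the point closest to $x$ among the points of $\mathbb G$ between $0$ and $x$. The estimator is computed as follows.

1. **Choose a dictionary.** Take a finite set $\mathcal C$ of maps $f:\mathbb Z_N^b\to[-1,1]$. Set $T=\lfloor(n-b)/H\rfloor+1$ and $t_j=n-(T-j)H$ for $1\le j\le T$.

2. **Weight the possible repairs.** For $e\in\mathbb Z_N^n$ with $|e|$ nonzero entries, let $\pi(e)=(1-\varepsilon)^{n-|e|}(\varepsilon/N)^{|e|}$. Each pair $u=(f,e)$ starts with weight $W_1(u)=\pi(e)/|\mathcal C|$. At time $t_j$ it proposes the value
$$a_j(u)=f\big((q(\tilde{\mathcal X}_i)-e_i)_{t_j-b<i\le t_j}\big).$$

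3. **Forecast.** Let $g_j$ be the smallest solution in $[-1,1]$ of
$$\sum_uW_j(u)\,\chi(g_j-a_j(u))=0,\tag{1}$$
which exists by continuity. Put $\delta_j(u)=\chi(g_j-a_j(u))$.

4. **Update.** For $j<T$, compute $S_j=Q(\psi(\tilde{\mathcal R}_{t_j+H},g_j))$. Set $W_{j+1}(u)=W_j(u)m_j(u)$, where
$$m_j(u)=1+\operatorname{cl}\big(\eta S_j\delta_j(u)\big)-\eta^2\sigma^2\delta_j(u)^2.\tag{2}$$

5. **Average.** The forecast $g_j$ is a fixed function $G_j$ of the first $t_j$ records. Return
$$\widehat{RE}_n=\frac1T\sum_{j=1}^TG_j\big((\tilde{\mathcal X}_i,\tilde{\mathcal R}_i)_{n-t_j<i\le n}\big).\tag{3}$$

## 3. Main Results

Unless otherwise stated, $C$ denotes a constant depending only on $\kappa$ and $\sigma$, and $c>0$ denotes an absolute constant. The following assumptions are made for every $t$, almost surely.

**(P1)** $RE_t=RE(\mathcal F_t)$ for an operator $RE:\mathfrak S^b\to[-1,1]$ satisfying
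$$|RE(F)-RE(F')|\le L\max_{1\le i\le b}D(F_i,F_i')^\beta .$$

**(P2)** $|RE_t|\le1$, and $\Psi_t(r)(r-RE_t)\ge\kappa(r-RE_t)^2$ for all $r\in[-1,1]$.

**(P3)** $\mathbb E[|\mathcal R_{t+H}|^{-2}\mid\mathcal A_t]\le\sigma^2$.

**(P4)** $\mathbb P(O_t=1)\le\varepsilon$, and $(\tilde{\mathcal X}_t,\tilde{\mathcal R}_t,RE_t)_{t\in\mathbb Z}$ is strictly stationary.

### Discussion of the Assumptions

Condition (P1) uses the maximum distance, so a single wrong coordinate may move the regression across its whole range. Since the criterion is scale invariant, taking the bound on the operator equal to 1 only fixes the unit.

Condition (P2) is the usual requirement of a nonzero slope at the root. As $\Psi_t$ is monotone, it is enough to have it on a fixed neighborhood of $RE_t$, after reducing $\kappa$. Condition (P3) uses only the second of the inverse moments assumed in [6]. Together, (P2) and (P3) force $\kappa\le\sigma$. We need no small-ball or mixing condition.

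Define

$$d=\frac{Hn}{n-b+H}\in[H,b],\qquad \Delta(d)=\min\Big\{1,\ \inf_{\rho>0}\Big[\rho^2+d\,\varepsilon\log\frac{N(\rho)}\varepsilon\Big]\Big\}.\tag{4}$$

**Theorem 1.**

*(i) For each operator $RE$ as in (P1), there is a choice of $\rho$ and $\mathcal C$ such that*
$$\mathbb E(\widehat{RE}_n-RE_n)^2\le C\,\Delta(d)$$
*for all data and recordings that satisfy (P1)–(P4) with this operator.*

*(ii) Suppose that $b\varepsilon\ge1$, $\kappa\le1$, $\sigma\ge4$, and $N(\rho_0)\ge32$ for some $\rho_0\in(0,1]$. Then there are data and a recording satisfying (P1)–(P4) for which every predictor $g$ has*
$$\mathbb E(g-RE_n)^2\ge c\,\rho_0^2\,\Delta(d).$$
*The data are stationary and $(b+H)$-dependent. The flags and the replacement values are i.i.d. and independent of the data, and the responses are not altered.*

*(iii) There is a choice of $\rho$ and $\mathcal C$, not depending on the operator, such that*
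$$\limsup_{n\to\infty}\ \sup\ \mathbb E(\widehat{RE}_n-RE_n)^2\le C\,\Delta(H),$$
*where the supremum is over all operators, data and recordings satisfying (P1)–(P4). Under the conditions of (ii), this order is optimal.*

The predictor in (ii) may depend on the full law of the data and of the outliers. For $n=b$ we have $d=b$, so $\Delta(d)\ge\log2$ when $b\varepsilon\ge1$. Hence no function of the current recorded curve is uniformly robust. This covers any kernel estimator trained on an independent sample, even a clean sample of unlimited size. For $n=2b$, in contrast, $d\le2H$ and $\Delta(d)\le2\Delta(H)$.

The upper bounds come from a finite-sample inequality, whose first part does not even require stationarity.

**Theorem 2.** *Assume (P2) and (P3), let $\rho\ge\varepsilon$, and suppose that some $f^*\in\mathcal C$ satisfies*
$$\big|f^*\big(q(\mathcal X_{t-b+1}),\dots,q(\mathcal X_t)\big)-RE_t\big|\le2\rho\quad\text{a.s. for every }t.\tag{5}$$
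*Then, for every recording and every $x>0$, with probability at least $1-e^{-x}$,*
$$\frac1T\sum_{j=1}^T(g_j-RE_{t_j})^2\le50\rho^2+\frac{Cd}{n}\Big[\log|\mathcal C|+n\varepsilon+K_n\log\frac{N(\rho)}\varepsilon+x\Big].\tag{6}$$
*If (P4) also holds, then*
$$\mathbb E(\widehat{RE}_n-RE_n)^2\le C\Big[\rho^2+\frac{d\log|\mathcal C|}{n}+d\,\varepsilon\log\frac{N(\rho)}\varepsilon\Big].\tag{7}$$

Taking $x=2\log n$ makes (6) an almost complete bound. The proof uses the score only through (P2) and the inequality $\mathbb E[\psi(\mathcal R_{t+H},r)^2\mid\mathcal A_t]\le\sigma^2$ for $|r|\le1$. The upper bounds therefore also hold for least squares, quantile and squared relative error regression, whenever their scores satisfy these two conditions.

The next result shows that the effects of the window and of the horizon are already present when a scalar series is predicted from its own past.

**Corollary 1.** *Let $\mathfrak S=[-1,1]$ with the usual distance, $\mathcal R_t=\mathcal X_t$ and $L\ge1$. The error in Theorem 1(i) is at most*
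$$C_{\beta,\kappa,\sigma}\min\{1,\ d\,\varepsilon\log(L/\varepsilon)\}.$$
*If $b\varepsilon\ge1$, $\kappa\le1/400$ and $\sigma\ge4$, there is a stationary $(b+H)$-dependent series of this form, with i.i.d. flags and satisfying (P1)–(P4), for which every predictor has mean squared error at least $c\min\{1,\ d\,\varepsilon\log(1/\varepsilon)\}$.*

Now let $\mathfrak S$ be the set of functions $x:[0,1]\to[-1,1]$ with $|x(u)-x(v)|\le|u-v|^s$, where $0<s\le1$, equipped with the uniform distance. Then $\log N(\rho)\asymp\rho^{-1/(s\beta)}$ as $\rho\to0$ [23]. Minimizing in (4) gives the following.

**Corollary 2.** *For this space of curves, with constants depending only on $s$, $\beta$ and $L$,*
$$\Delta(d)\asymp\min\big\{1,\ (d\varepsilon)^{2s\beta/(2s\beta+1)}+d\,\varepsilon\log(1/\varepsilon)\big\}.$$

## 4. Application to Prediction in Continuous Time

Let $(P_t)_{t\in\mathbb R}$ take values in $[-1,1]$ and satisfy $|P_t-P_u|\le|t-u|^s$, where $0<s\le1$. We observe a jointly stationary process $\tilde P$ with $\mathbb P(\tilde P_t\ne P_t)\le\varepsilon$. The contaminated times may meet every interval.

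Suppose that the LARE regression of $P_{t+1}$ given the whole clean past equals $RE((P_{t-u})_{0\le u\le a})$ for some memory length $a\ge1$. The unknown operator $RE$ is defined on bounded functions, takes values in $[-1,1]$, and satisfies $|RE(F)-RE(F')|\le L\|F-F'\|_\infty^\beta$.

**Corollary 3.** *Assume that the conditional law of $P_{t+1}$ given the clean past satisfies (P2) and (P3). Then the estimator (3), applied to $\tilde P$ sampled on a suitable regular grid, satisfies*
$$\limsup_{n\to\infty}\mathbb E(\widehat{RE}_n-RE_n)^2\le C'\big(\varepsilon\log(1/\varepsilon)\big)^{2s\beta/(2s\beta+1)}.$$
*Here $RE_n$ is the regression at the last sampling time. The constant $C'$ depends on $s,\beta,L,\kappa,\sigma$, but not on $a$.*

We do not claim a matching lower bound in this continuous-time model.

## 5. Computational Aspects

The proposal $a_j(f,e)$ involves only $b$ consecutive coordinates of $e$, and $\pi$ has product form. The other coordinates can be summed out, which leaves $|\mathcal C|N^b$ weights. The cost is still exponential in $b$, so the results describe what is statistically possible. We report no numerical experiments.

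The sample size needed depends on the dictionary. In Theorem 1(iii), $\log|\mathcal C|$ is exponential in $b$, but structured models need much less. For example, let $\mathfrak S=[-1,1]$, and let $RE(F)$ be $\langle w,F\rangle$ truncated to $[-1,1]$, with $w$ unknown, $\|w\|_1\le L$ and $L\ge1$. This ball has an $\varepsilon$-net of size at most $(1+2L/\varepsilon)^b$ for the $\ell^1$ norm. For $n\ge2b$, inequality (7) with $\rho=\varepsilon$ then gives

$$\mathbb E(\widehat{RE}_n-RE_n)^2\le CH\Big(\frac bn+\varepsilon\Big)\log\frac L\varepsilon .$$

The order of the autoregression enters the estimation term but not the contamination term.

## 6. Conclusions and Prospects

Under the conditions of Theorem 1, the long-run cost of a contaminated past is set by the outlier proportion, the horizon and the entropy of one observation. It does not grow with the length of the functional covariate. To reach it in the worst case, a predictor has to use observations that would be irrelevant for clean data.

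Three questions remain open here. The first is to identify classes of operators for which the rate can be reached in polynomial time. The second is adaptation to $\varepsilon$ and to the model constants. The third is the extension to state spaces that are not totally bounded. We also note that (P3), like the inverse moment condition of [6], excludes responses with a continuous positive density at zero.

## Appendix A

We use two standard facts.

*Extension.* Let $h$ be a $[-1,1]$-valued function that is 1-Lipschitz for a semi-metric $D'$ on a subset $E$. Then $\inf_{F'\in E}\{h(F')+D'(\cdot,F')\}$, truncated to $[-1,1]$, is a 1-Lipschitz extension of $h$. We apply this with $D'(F,F')=L\max_iD(F_i,F'_i)^\beta$.

*Paley–Zygmund inequality.* If $\nu\ge0$ has mean $\mu>0$, then $\mathbb P(\nu\ge\mu/2)\ge\mu^2/(4\mathbb E\nu^2)$. For a binomial variable, the right-hand side is at least $\mu/(4(1+\mu))$.

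## Appendix B. Proofs of the Upper Bounds

Put $\lambda=\eta\kappa/4\le1/96$. We first analyze one step of the algorithm.

**Lemma A1.** *Assume (P2) and (P3). Let finitely many weights $W(u)>0$ and proposals $a(u)\in[-1,1]$ be $\mathcal A_t$-measurable, with $|a(u^*)-RE_t|\le2\rho$ for a fixed $u^*$. Define $g$ and $\delta(u)$ by (1), and define $m(u)$ by (2) from a score $S$. Put*
$$\bar m=\frac{\sum_uW(u)m(u)}{\sum_uW(u)},\qquad \Xi=\Big(\frac{\bar m}{m(u^*)}\Big)^{1/2}\exp\big(\lambda\delta(u^*)^2\big).$$
*Then $\Xi\le3$ for every value of $S$. If $S=Q(\psi(\mathcal R_{t+H},g))$, then $\mathbb E[\Xi\mid\mathcal A_t]\le1$.*

**Proof.** Write $v(u)=\eta^2\sigma^2\delta(u)^2$. Since $|\delta(u)|\le2$ and $\eta\sigma\le1/24$, we have $v(u)\le1/4$. Thus $m(u)\in[1/4,3/2]$, and $\Xi\le\sqrt6\,e^{4\lambda}\le3$.

Now let $S=Q(\psi(\mathcal R_{t+H},g))$, and write $\mathbb E_t$ for expectation given $\mathcal A_t$. The grid $\mathbb G$ has mesh $\kappa\rho/2$ and extends at least to $\pm2\sigma^2/(\kappa\rho)$. Hence
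$$|Q(x)|\le|x|,\qquad |Q(x)-x|\le\frac{\kappa\rho}2+\frac{\kappa\rho\,x^2}{2\sigma^2}.$$
With $\mu=\mathbb E_tS$, condition (P3) gives $\mathbb E_tS^2\le\sigma^2$ and $|\mu-\Psi_t(g)|\le\kappa\rho$. Since $|\operatorname{cl}(x)-x|\le x^2$,
$$1+\eta\mu\delta(u)-2v(u)\le\mathbb E_tm(u)\le1+\eta\mu\delta(u).\tag{A1}$$
The upper inequality and (1) give $\mathbb E_t\bar m\le1$.

Next write $\delta=\delta(u^*)$, $v=v(u^*)$ and $m(u^*)=1+z$. Since $z\ge-3/4$, we have $(1+z)^{-1}\le1-z+4z^2$. Also $\mathbb E_tz^2\le2v+2v^2\le5v/2$. By (A1),
$$\mathbb E_t[1/m(u^*)]\le1-\eta\mu\delta+12v .$$

If $\delta>0$, then $g-a(u^*)=\delta+3\rho$, so $g-RE_t\ge\delta+\rho$. Condition (P2) gives $\Psi_t(g)\ge\kappa(\delta+\rho)$, and hence $\mu\ge\kappa\delta$. The case $\delta<0$ is symmetric. Thus $\mu\delta\ge\kappa\delta^2$ in all cases.

As $12v=\eta\kappa\delta^2/2$, we obtain $\mathbb E_t[1/m(u^*)]\le\exp(-2\lambda\delta^2)$. The Cauchy–Schwarz inequality now gives $\mathbb E_t\Xi\le1$. $\square$

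The lemma cannot be applied directly to the actual run, because the outliers may depend on the future. We therefore apply it to every fixed description of the outliers.

A *scenario* is a deterministic pair $(e,o)$ with $e\in\mathbb Z_N^n$ and $o\in(\mathbb G\cup\{*\})^{T-1}$. Let $|o|$ be the number of entries of $o$ different from $*$, and put $o_T=*$. The run of this scenario follows steps 2–4 with two changes:

- the labels $q(\tilde{\mathcal X}_i)$ are replaced by $q(\mathcal X_i)+e_i$;
- the score is $S_j=Q(\psi(\mathcal R_{t_j+H},g_j))$ if $o_j=*$, and $S_j=o_j$ otherwise.

For the analysis, we also perform the update at $j=T$. In this run, let $u^*=(f^*,e)$ and $\Sigma(e,o)=\sum_{j\le T}\delta_j(u^*)^2$.

**Lemma A2.** *Under (P2), (P3) and (5), every scenario satisfies*
$$\mathbb E\exp\big(\lambda\Sigma(e,o)\big)\le3^{|o|}\big(|\mathcal C|/\pi(e)\big)^{1/2}.$$

**Proof.** Since $t_j+H=t_{j+1}$, induction shows that $W_j$, $a_j$ and $g_j$ are $\mathcal A_{t_j}$-measurable. The pair $u^*$ restores the clean labels, so $|a_j(u^*)-RE_{t_j}|\le2\rho$ by (5).

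Let $\Xi_j$ be the variable of Lemma A1 at step $j$. It is $\mathcal A_{t_j+H}$-measurable, and successive conditioning gives $\mathbb E\prod_j\Xi_j\le3^{|o|}$. Since $\sum_uW_1(u)\le1$, we also have
$$\prod_{j=1}^T\frac{\bar m_j}{m_j(u^*)}=\frac{\sum_uW_{T+1}(u)}{W_{T+1}(u^*)}\cdot\frac{W_1(u^*)}{\sum_uW_1(u)}\ge\frac{\pi(e)}{|\mathcal C|}.$$
These two inequalities prove the claim. $\square$

**Proof of Theorem 2.** The numbers $\pi'(o)=(1-\varepsilon)^{T-1-|o|}(\varepsilon/|\mathbb G|)^{|o|}$ sum to one. Define
$$\Gamma(e,o)=\log\big(3^{|o|}\,|\mathcal C|^{1/2}\,\pi(e)^{-3/2}\,\pi'(o)^{-1}\big).$$
By Lemma A2,
$$\mathbb E\sum_{e,o}\exp\big(\lambda\Sigma(e,o)-\Gamma(e,o)\big)\le\sum_{e,o}\pi(e)\pi'(o)\le1.\tag{A2}$$

On each sample path, the actual run coincides with the run of one scenario $(\hat e,\hat o)$. Indeed, take $\hat e_i=q(\tilde{\mathcal X}_i)-q(\mathcal X_i)$. For $j<T$, take $\hat o_j=*$ if $O_{t_j+H}=0$, and otherwise let $\hat o_j$ be the score actually used. Then $|\hat e|,|\hat o|\le K_n$.

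Let $\hat\Sigma$ and $\hat\Gamma$ be the values of $\Sigma$ and $\Gamma$ at this random scenario. Keeping one term of (A2) gives
$$\mathbb E\exp(\lambda\hat\Sigma-\hat\Gamma)\le1.\tag{A3}$$
We have $-\log(1-\varepsilon)\le2\varepsilon$, and $|\mathbb G|\le C\varepsilon^{-2}$ because $\rho\ge\varepsilon$. Hence
$$\hat\Gamma\le\tfrac12\log|\mathcal C|+5n\varepsilon+CK_n\log(N/\varepsilon).$$
Moreover, $|g_j-RE_{t_j}|\le|\delta_j(f^*,\hat e)|+5\rho$, so
$$\sum_{j=1}^T(g_j-RE_{t_j})^2\le2\hat\Sigma+50T\rho^2 .$$
Finally, $T\ge\max\{1,(n-b)/H\}\ge n/(2d)$. Markov's inequality applied to (A3) now gives (6).

Under (P4), $\mathbb EK_n\le n\varepsilon$, and Jensen's inequality in (A3) gives $\lambda\mathbb E\hat\Sigma\le\mathbb E\hat\Gamma$. By convexity and stationarity,
$$\mathbb E(\widehat{RE}_n-RE_n)^2\le\frac1T\sum_{j=1}^T\mathbb E(g_j-RE_{t_j})^2 .$$
This proves (7). $\square$

**Proof of Theorem 1(i) and (iii).** For (i), let $\mathcal C$ consist of the single map $(i_1,\dots,i_b)\mapsto RE(x_{i_1},\dots,x_{i_b})$. By (P1), condition (5) holds, and (7) applies for every $\rho\ge\varepsilon$.

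Replacing a value $\rho<\varepsilon$ by $\varepsilon$ at most doubles the bracket in (4), since $N$ is nonincreasing and $\varepsilon^2\le d\varepsilon\log(1/\varepsilon)$. The squared error is also at most 4. A nearly optimal $\rho$ therefore gives (i).

For (iii), choose $\lceil2/\rho\rceil$ points of $[-1,1]$ that approximate every point of this interval within $\rho/2$. Let $\mathcal C$ contain all maps from $\mathbb Z_N^b$ to these points. Then (5) holds for every operator in (P1), and $\mathcal C$ does not depend on $n$. As $n\to\infty$, we have $d\to H$ and the middle term of (7) vanishes. We then choose $\rho$ as before. Optimality follows from (ii), because $\Delta(d)\ge\Delta(H)$. $\square$

**Proof of Corollary 3.** Set
$$H=\big\lceil(\varepsilon\log(1/\varepsilon))^{-1/(2s\beta+1)}\big\rceil,\qquad b=\lceil aH\rceil+1,\qquad\rho=\max\{\varepsilon,2LH^{-s\beta}\}.$$
Take $\mathfrak S=[-1,1]$, $\mathcal X_i=\mathcal R_i=P_{i/H}$, and let $\mathcal A_i$ be generated by $(P_u)_{u\le i/H}$.

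The last $b$ clean labels define a step function within uniform distance $H^{-s}+(\rho/L)^{1/\beta}$ of the true trajectory. Its image under $RE$ is within $3\rho/2$ of the target. Thus (5) holds for the dictionary used in Theorem 1(iii).

Since $N(\rho)\le1+2(L/\varepsilon)^{1/\beta}$, inequality (7) bounds the limit superior by a constant multiple of $\rho^2+H\varepsilon\log(1/\varepsilon)$. This has the stated order. $\square$

## Appendix C. Proofs of the Lower Bounds

We shift time so that the observed records are those with $-n<t\le0$. Both lower bounds use the following process.

Let $M\ge4$ be an integer, and put $\ell=\lceil H/2\rceil$ and $k=b-\ell+1\ge b/2$. Consider i.i.d. letters
$$z_t=(J_t,V_t,I_t,U_t)\in\{0,1\}\times\{-1,1\}\times\{0,1\}\times\{1,\dots,M\}$$
with independent components. Here $\mathbb P(J_t=1)=1/\ell$, and the other three components are uniform. We call $J$ the marker, $V$ the mask, $I$ the tag and $U$ the key.

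For a table $\Theta:\{0,1\}^k\times\{1,\dots,M\}^k\to\{-1,1\}$, define
$$B_s=\{s-k+1,\dots,s\},\qquad\theta_s=V_{s-k+1}\,\Theta(I_{B_s},U_{B_s}).$$

Let $p_1$ and $p_{-1}$ be two probability laws. Given all the letters, draw independent variables $Y_s\sim p_{\theta_s}$ and $Y_s'\sim p_1$. If $J_s=1$ for some $s\in(t-\ell,t]$, take the last such $s$ and put $(\vartheta_t,Z_{t+H})=(\theta_s,Y_s)$. Otherwise put $(\vartheta_t,Z_{t+H})=(1,Y_t')$.

The sequence $(z_t,Z_t)$ is stationary and $(b+H)$-dependent. The sign $\vartheta_t$ is a function of $z_{t-b+1},\dots,z_t$. The variables $(Z_i)_{i\le t}$ use $Y_s$ and $Y'_s$ only for $s\le t-H\le t-\ell$. Consequently,
$$Z_{t+H}\ \text{has conditional law }p_{\vartheta_t}\text{ given }(z_i,Z_i)_{i\le t}.\tag{A4}$$

Let $\tilde z_t$ be obtained by replacing each letter, independently and with probability $\varepsilon$, by a uniformly distributed letter.

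**Lemma A3.** *Suppose that $b\varepsilon\ge1$ and $\rho^2\le d\,\varepsilon\log(16M/\varepsilon)$. Suppose also that some law $p_0$ satisfies*
$$\int\Big(\frac{dp_\theta}{dp_0}\Big)^2dp_0\le1+\frac{\rho^2}{800},\qquad\theta=\pm1.$$
*Then there is a table $\Theta$ such that every function $g$ of $(\tilde z_t,Z_t)_{-n<t\le0}$, even a randomized one, has $\mathbb E(g-\vartheta_0)^2\ge1/2400$.*

**Proof.** We draw the entries of $\Theta$ independently and uniformly, and reveal $\Theta$ to the predictor. It is enough to bound the resulting Bayes risk, since it is the average of the Bayes risks for fixed tables.

*Step 1: reduction to errors in the key.* Let $\mathsf I$ be the identity kernel on letters. Let $\mathsf K$ redraw the key uniformly, and let $\mathsf P$ redraw the whole letter uniformly. Then $\mathsf K^2=\mathsf K$, $\mathsf{KP}=\mathsf P$, and $\mathsf P\ge\mathsf K/8$ entrywise. With $\varepsilon_0=\varepsilon/8$,
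$$(1-\varepsilon)\mathsf I+\varepsilon\mathsf P=\big[(1-\varepsilon_0)\mathsf I+\varepsilon_0\mathsf K\big]\Big[\frac{1-\varepsilon}{1-\varepsilon_0}(\mathsf I-\varepsilon_0\mathsf K)+\varepsilon\mathsf P\Big].$$
The second factor is a Markov kernel, which a randomized predictor can apply itself. We may therefore assume that only the keys are redrawn, each with probability $\varepsilon_0$. Denote the recorded keys by $\tilde U_t$.

*Step 2: a favorable configuration.* Put $w=\min\{n-b,b\}$ and
$$\mathcal S=\big\{s:\ J_s=1,\ \max\{k-n,\,1-b\}\le s\le-H\big\}.$$
This range contains at most $\min\{n-b,b-H\}\le w$ integers. Let $E$ be the event that the following three conditions hold:

- $J_s=1$ for some $s\in(-\ell,0]$; we denote the last such time by $s_0$ and put $B=B_{s_0}\subset(-b,0]$;
- $|\mathcal S|\le4w/H$;
- $I_{B_s}\ne I_B$ for every $s\in\mathcal S$.

The first condition has probability at least $1-e^{-1}\ge1/2$. The second has probability at least $1/2$, because $\mathbb E|\mathcal S|\le2w/H$. These two conditions involve disjoint sets of markers and are independent.

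For $s<s_0$, the equality $I_{B_s}=I_B$ requires each of $k$ successive fair bits to equal an earlier bit. Given the markers, it therefore has probability $2^{-k}$. Since $|\mathcal S|\le b-H\le k-1$, the third condition fails with conditional probability at most $(k-1)2^{-k}\le1/4$. Hence $\mathbb P(E)\ge3/16$.

From now on we reveal all markers and tags, and fix a configuration in $E$. Considering $n\le2b$ and $n>2b$ separately shows that $dw/H\le2b$. Thus
$$|\mathcal S|\le8b/d.\tag{A5}$$

*Step 3: removal of the uninformative responses.* Reveal also
$$\mathcal D=\big((V_t)_{t>-n},\ (U_t)_{t\notin B},\ \tilde U_B,\ (Y_s)_{s\in\mathcal S}\big).$$
Given $(\mathcal D,\Theta)$, the remaining observations are independent of $U_B$. This is immediate for the variables $Y'_s$ and for $\tilde U_t$ with $t\notin B$. Any other observed $Y_s$ is of one of two kinds.

If $k-n\le s\le-b$, then $\theta_s$ is a function of $(\mathcal D,\Theta)$. If $s<k-n$, then $\theta_s$ contains the mask $V_{s-k+1}$, which is not revealed and enters no other sign. The signs of this second kind are therefore i.i.d. uniform and independent of $(\mathcal D,\Theta,U)$.

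We have $\vartheta_0=V_{s_0-k+1}\Theta(I_B,U_B)$, and this mask is revealed. So the conditional Bayes risk is at least
$$\mathbb E\operatorname{Var}\big(\Theta(I_B,U_B)\mid\mathcal D,\Theta\big).\tag{A6}$$

*Step 4: from predicting the sign to guessing the key.* Let $\Theta_0=\Theta(I_B,\cdot)$, and let $\Theta_1$ be the rest of the table. By the condition on the tags, $\Theta_0$ is independent of $(U_B,\mathcal D,\Theta_1)$. Put $h(u)=\mathbb P(U_B=u\mid\mathcal D,\Theta_1)$, and let $\hat U$ maximize $h$. Then (A6) equals
$$1-\mathbb E\Big(\sum_uh(u)\Theta_0(u)\Big)^2=1-\mathbb E\sum_uh(u)^2\ge1-\mathbb E\max_uh(u)=\mathbb P(\hat U\ne U_B).$$

*Step 5: the key cannot be guessed reliably.* Condition on $\Theta_1$ and on the first three components of $\mathcal D$. The Hamming distance $\nu$ between $U_B$ and $\tilde U_B$ is binomial, with mean
$$\mu=k\varepsilon_0\frac{M-1}M\ge\frac{3b\varepsilon}{64}.$$
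Since $b\varepsilon\ge1$, the Paley–Zygmund inequality gives $\mathbb P(\nu\ge\mu/2)\ge1/90$.

Given $\nu=i$, the key $U_B$ is uniform on a set of $A_i=\binom ki(M-1)^i$ points. The function $x\mapsto x\log(k(M-1)/x)$ increases on $(0,k]$, because $M-1>e$. Hence, for integers $i\in[\mu/2,k]$, we have $A_i\ge3$ and
$$\log A_i\ge i\log\frac{k(M-1)}i\ge\frac\mu2\log\frac{16M}\varepsilon\ge\frac{3b\varepsilon}{128}\log\frac{16M}\varepsilon .$$

Let $\mathcal L_u$ be the density of $(Y_s)_{s\in\mathcal S}$ given $U_B=u$, relative to $p_0^{\otimes\mathcal S}$. Write $\mathbb E_0$ for expectation under this product law. By (A5) and the hypotheses,
$$\log\mathbb E_0\mathcal L_u^2\le\frac{|\mathcal S|\rho^2}{800}\le\frac{b\varepsilon}{100}\log\frac{16M}\varepsilon\le\frac12\log A_i .$$
Summing over the $A_i$ possible keys and applying the Cauchy–Schwarz inequality,
$$\mathbb P(\hat U=U_B\mid\nu=i)=\frac1{A_i}\sum_u\mathbb E_0\big[\mathcal L_u\mathbf 1_{\{\hat U=u\}}\big]\le\Big(\frac1{A_i}\sum_u\mathbb E_0\mathcal L_u^2\Big)^{1/2}A_i^{-1/2}\le A_i^{-1/4}\le\frac45 .$$
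Thus $\mathbb P(\hat U\ne U_B)\ge1/450$ for every configuration in $E$. Multiplying by $\mathbb P(E)\ge3/16$ proves the lemma. $\square$

**Proof of Theorem 1(ii).** Let $\rho_*=(\Delta(d)/2)^{1/2}$. By (4), $\rho_*^2\le d\varepsilon\log(N(\rho_*)/\varepsilon)$. Put $\rho=\rho_0\rho_*$ and $M=\lfloor N(\rho)/8\rfloor$. Since $N$ is nonincreasing, we have $M\ge4$ and
$$\rho^2\le d\,\varepsilon\log(N(\rho)/\varepsilon)\le d\,\varepsilon\log(16M/\varepsilon).$$

Identify the $8M$ letters with points of $\mathfrak S$ whose pairwise distances satisfy $LD^\beta>\rho$. Set $\mathcal X_t=z_t$, $\tilde{\mathcal X}_t=\tilde z_t$ and $\tilde{\mathcal R}_t=\mathcal R_t=Z_t$. With $\gamma=\rho/40$, take the densities
$$p_\theta(y)=\frac{16y\,\big(1+\gamma\theta\operatorname{sgn}(y-\frac12)\big)}{4+\gamma\theta},\qquad\tfrac14\le y\le\tfrac34,\quad\theta\in\{-1,0,1\}.$$
Direct integration gives, for $\theta=\pm1$,
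$$\int\frac{p_\theta^2}{p_0}=1+\frac{15\gamma^2}{(4+\gamma\theta)^2}\le1+2\gamma^2=1+\frac{\rho^2}{800}.$$
So Lemma A3 applies. By (A4), the LARE regression is the median of the measure $p_{\vartheta_t}(y)\,dy/y$, namely
$$RE_t=\frac12+\frac{\gamma\,\vartheta_t}{4(1+\gamma)}.$$

It remains to check the assumptions. The two values of $RE_t$ differ by less than $\rho$, so (P1) holds after extension from the finite set of letter sequences.

On $[1/4,3/4]$, the slope of $\Psi_t$ is $2p_{\vartheta_t}(r)/r\ge1$. Elsewhere in $[-1,1]$,
$$|\Psi_t(r)|=\frac8{4+\gamma\vartheta_t}\ge\frac74\ge|r-RE_t|.$$
This gives (P2) with $\kappa=1$. Condition (P3) holds with $\sigma=4$, and (P4) holds by construction.

By Lemma A3, every predictor has mean squared error at least $(\gamma/6)^2/2400=c\rho_0^2\Delta(d)$. $\square$

**Proof of Corollary 1.** For the upper bound, take $\rho=\varepsilon$ in (4) and use $N(\varepsilon)\le1+2(L/\varepsilon)^{1/\beta}$.

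For the lower bound, we encode the letter and the response in one number. Put
$$M=4,\qquad\rho^2=\min\{1,d\varepsilon\log(1/\varepsilon)\},\qquad\gamma=\rho/1024 .$$
Number the letters $0,\dots,31$ so that letter $0$ is a most probable one. Its probability then lies in $[1/32,1/16]$. With $\xi_t$ i.i.d. uniform on $[0,1]$ and independent of everything else, define
$$\omega_t=\frac{2z_t+\xi_t}{256},\qquad a_\pm=\mathbb E\big[(\tfrac12\pm\omega_t)^{-1}\big],\qquad\varpi=\frac{a_-}{a_++a_-}.$$
Since $0\le\omega_t<1/4$, we have $a_+\in[4/3,2]$, $a_-\in[2,4]$ and $\varpi\in[1/2,3/4]$.

Let $p_\theta$ be the law on $\{-1,1\}$ that gives mass $\varpi+\gamma\theta$ to $1$. The integral in Lemma A3 equals $1+\gamma^2/(\varpi(1-\varpi))\le1+\rho^2/800$, so the lemma applies. Set
$$\mathcal X_t=\mathcal R_t=\tfrac12+Z_t\,\omega_t,$$
and record the same expression with $\tilde z_t$ in place of $z_t$. A record is almost surely equivalent to $(\tilde z_t,Z_t,\xi_t)$, and the $\xi_t$ act only as independent randomization.

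Given the clean past, $Z_{t+H}$ and $\omega_{t+H}$ are independent. By (A4),
$$\Psi_t(1/2)=-\gamma\vartheta_t(a_++a_-).$$
On $|r-1/2|<1/256$, the conditional density of the response lies in $[1,16]$, so the slope of $\Psi_t$ lies in $[3,65]$. Thus $RE_t$ is determined by $\vartheta_t$ and satisfies
$$\frac{3\gamma}{65}\le\vartheta_t\Big(RE_t-\frac12\Big)\le2\gamma\le\frac1{512}.$$

Monotonicity then gives $|\Psi_t(r)|\ge3\min\{|r-RE_t|,1/512\}$, which implies (P2) with $\kappa=1/400$. Condition (P3) holds with $\sigma=4$, and (P4) holds by construction. Values that encode different letters are at least $1/256$ apart, while the two values of $RE_t$ differ by at most $4\gamma\le1/256$. Hence (P1) holds, after extension, for every $L\ge1$ and $\beta\le1$.

Finally, $RE_0$ is an affine function of $\vartheta_0$ with slope at least $3\gamma/65$. By Lemma A3, every predictor has mean squared error at least $(3\gamma/65)^2/2400=c\rho^2$. $\square$
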